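# Optimal Inference after a Cube-Root First Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a treatment equation satisfies only a conditional median restriction, its index coefficient cannot be estimated at the root-$n$ rate. This paper finds the best possible inference on that coefficient, and on the treatment effect identified by matching on the index. Validity is required uniformly over laws with Lipschitz propensity scores and outcome regressions, under boundedness, overlap and design conditions. Power is evaluated at regular laws, whose propensity score crosses one half with a nonzero, Hölder continuous slope. Over these laws, every closed hypothesis about the coefficient, including two-sided and composite ones, has an asymptotically uniformly most powerful test. For a point hypothesis this is a weighted sign test, valid in finite samples under the median restriction alone. For the treatment effect, a single confidence set has expected Lebesgue measure of the optimal order $n^{-1/2}+\|G\|n^{-1/3}$, where $G$ is the gradient of the effect in the coefficient. It attains the best limiting constant at each regular law with $G\neq0$. When $G=0$, it is asymptotically the Wald interval for a known index. The composite tests solve large optimization problems, for which no fast algorithm is claimed.

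**Key words.** Conditional median restrictions; cube-root asymptotics; matching; generated regressors; power envelope; honest confidence sets.

## 1. Introduction

Empirical studies often control for selection by conditioning on an estimated index. A conditional median restriction is an attractive way to identify the index, because it allows heteroskedasticity of unknown form (Manski (1975, 1985)). The price is that no root-$n$ estimator exists (Chamberlain (1986)). The maximum score estimator converges at the cube-root rate (Kim and Pollard (1990)).

Song (2014) asked how to conduct inference on a second-step parameter in this setting. He proposed to ignore the first step, relying on a bound by which the parameter varies only quadratically with the index coefficient. Such a bound requires a gradient $G$ to vanish. In general it does not (Hahn and Ridder (2013); see also Section 2.2). The usual variance correction is not available either, since the first step has no influence function. This leaves open how to obtain valid inference, and how precise it can be.

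This paper answers both questions for the binary response model and for Song's single-index matching model. A procedure is called *honest* if it is asymptotically valid uniformly over each of the Lipschitz classes in Assumption C. Its performance is measured at the slightly smoother *regular* laws of Assumption R. There are two main results.

1. For every closed hypothesis about the coefficient, one honest test attains the power envelope of all honest tests, at all regular laws simultaneously. For a point hypothesis the test is explicit, and its level is controlled in finite samples with no smoothness assumption.
2. For the treatment effect, the optimal expected size of an honest confidence set is of order $n^{-1/2}+\|G\|n^{-1/3}$, uniformly over each class of regular laws. One set attains this order. At each regular law with $G\ne0$, it also excludes every local false value with the greatest possible limiting probability. When $G=0$, it gives the known-index inference that Song sought.

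The first result has no counterpart in smooth parametric models, where two-sided and multivariate hypotheses have no uniformly most powerful test. Here nothing is lost by not knowing the direction of the alternative.

The closest earlier work concerns the index alone. Rosen and Ura (2025) construct finite-sample tests with Rademacher critical values, and consider the most powerful test against a fully specified alternative. The sign test below is a feasible version of that test. Takatsu and Kuchibhotla (2025) obtain honest sets by sample splitting and bound their diameters. Cattaneo, Jansson and Nagasawa (2020) give a consistent bootstrap. Horowitz (1992) and Liu, Liu, Sasaki and Wan (2026) obtain faster rates under further conditions. For generated regressors, Escanciano and Pérez-Izquierdo (2023) correct for first steps that are defined by regular moment conditions. To my knowledge, no feasible procedure was known to attain the power envelope under a median restriction, for the index or for a second-step parameter.

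Several devices are borrowed. The vanishing pilot sample follows Bickel (1982), and the preliminary confidence region follows Berger and Boos (1994). The link between power and expected size is due to Pratt (1961). Lower bounds for honest sets at a smooth law go back to Low (1997). Optimal tests with composite nulls in limit experiments are studied by Elliott, Müller and Watson (2015).

Section 2 sets out the model and the main idea. Section 3 gives the procedures and theorems, and Section 4 concludes. All proofs are in the Appendix.

## 2. The Scope, Examples, and the Main Idea

### 2.1. The scope

We observe $n$ independent copies of $(X,Z,Y)$ with law $P$. Here $X=(X_1,X_2)\in\mathbf R\times\mathbf R^d$ with $d$ fixed, and $X_2$ may include a constant and discrete components. Treatment is determined by
$$Z=1\{V_\theta\ge\varepsilon\},\qquad V_\theta=X_1+X_2^\top\theta,\qquad Med(\varepsilon|X)=0,$$
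where $\theta$ lies in a known compact set $\Theta\subset\mathbf R^d$. Put $S=2Z-1$, $p(x)=P\{Z=1|X=x\}$ and $q=2p-1$. The median restriction says that
$$q(X)V_\theta\ge0\quad\text{a.s.}\tag{2.1}$$

**Assumption C.** The class $\mathcal P_L$ consists of the pairs $(P,\theta)$, $\theta\in\Theta$, that satisfy (2.1) and the following.

(i) $\|X_2\|\le1$ and $0\le Y\le1$.

(ii) Given $X_2$, the variable $X_1$ has a positive density $f(x_1|x_2)\le Le^{-|x_1|/L}$ whose logarithm is $L$-Lipschitz in $x_1$.

(iii) $1/L\le p\le1-1/L$. Both $p(x)$ and $y_0(x)=\mathbf E[Y|X=x,Z=0]$ are $L$-Lipschitz in $x_1$.

(iv) $\mathbf E[Var(Y|X,Z=1)]\ge1/L$.

These conditions do not require $\theta$ to be identified. By (2.1) and (iii),
$$q(X)=t(X)V_\theta\quad\text{for some }0\le t(X)\le2L.\tag{2.2}$$

Fix $\alpha\in(0,1/2)$. A sequence of tests is **honest** if, for every $L$, the limit superior of its size over the null pairs in $\mathcal P_L$ is at most $\alpha$. A confidence set is honest if, for every $L$, the limit inferior of its minimal coverage over $\mathcal P_L$ is at least $1-\alpha$. Procedures may be randomized, and confidence sets are taken to be jointly measurable.

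**Assumption R.** For $\gamma\in(0,1]$, the class $\mathcal R_{L,\gamma}$ consists of the pairs $(P,\theta_0)\in\mathcal P_L$ that satisfy the following, with $V_0=V_{\theta_0}$.

(i) $\Theta$ contains the ball of radius $1/L$ around $\theta_0$, and the smallest eigenvalue of $\mathbf E[X_2X_2^\top]$ is at least $1/L$.

(ii) $|q(X)|\ge\min(|V_0|,1)/L$ and $|q(X)-\kappa(X_2)V_0|\le L|V_0|^{1+\gamma}$, where $\kappa$ is $\gamma$-Hölder with constant $L$.

Then $\theta_0$ is identified and $1/L\le\kappa\le2L$. I write $P\in\mathcal R_{L,\gamma}$ and call $P$ *regular*. None of the procedures below uses $L$ or $\gamma$.

### 2.2. Examples

**Example 1: Hypotheses about the index.** The hypothesis is $\theta\in H$ for a compact $H\subset\Theta$. This covers point hypotheses, subvectors and inequality restrictions. The outcome $Y$ plays no role.

**Example 2: Single-index matching.** Let $P_1=P\{Z=1\}$, and define
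$$\mu_\theta(v)=\mathbf E[Y|V_\theta=v,Z=0],\qquad p_\theta(v)=P\{Z=1|V_\theta=v\},\qquad\omega_\theta=\frac{p_\theta}{1-p_\theta}.$$
The parameter is
$$\beta=B(P,\theta)=\mathbf E[Y-\mu_\theta(V_\theta)|Z=1].$$
It is the effect on the treated when the untreated outcome is mean independent of $Z$ given $V_\theta$ (Song (2014), Assumption SM0(i)). That condition does not restrict $P$. For known $\theta$, the influence function is
$$\psi_\theta=P_1^{-1}\big[\{Z-(1-Z)\omega_\theta(V_\theta)\}\{Y-\mu_\theta(V_\theta)\}-ZB(P,\theta)\big].$$
By Lemma B1, the gradient of $B(P,\cdot)$ at $\theta$ is
$$G=-P_1^{-1}\mathbf E\Big[\Big((1-Z)\omega_\theta'(V_\theta)\{Y-\mu_\theta(V_\theta)\}+\{Z-(1-Z)\omega_\theta(V_\theta)\}\mu_\theta'(V_\theta)\Big)X_2\Big].\tag{2.3}$$

For instance, let $\theta_0=0$, let $X_1$ be logistic, and let $X_2$ be an independent random sign. Take $p(x)=1/2+\tanh(x_1)/4$. Given $(X,Z)$, let $Y$ be Bernoulli with mean $1/2+aX_2$, where $|a|\le1/4$. These laws are regular, and
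$$G=-2a\,\mathbf E[p'(X_1)/(1-p(X_1))].$$
Thus $G=0$ only when $a=0$.

### 2.3. A heuristic summary of the main idea

Evidence against a false value $\theta$ lies in the wedge where $V_\theta$ and $V_0$ have opposite signs. If $s=\|\theta-\theta_0\|$, the wedge has probability of order $s$, and $|q|$ is at most of order $s$ there. The available information is therefore of order $ns^3$, and the relevant observations lie in a slab of width about $n^{-1/3}$.

Observations outside the slab cannot refute $\theta$, because a Lipschitz propensity score may bend inside it. They can, however, indicate which alternative to test against. At a regular law, a vanishing fraction of the sample suffices to learn the joint conditional law of all the treatments in the slab, in total variation. The Neyman–Pearson test against this estimate is as good as the test against the truth. A poor estimate costs power but does not affect the level.

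The main difficulty comes from composite hypotheses. The null is then a nonconvex union of cones, with no explicit least favorable law. Moreover, the proposed test controls size conditionally on the covariates, while its competitors need only unconditional validity. Lemma A4 handles both points. It converts an arbitrary test in the limit experiment into a conditionally valid one, with a vanishing loss of power.

## 3. Inference and Asymptotic Theory

### 3.1. The power envelope

Fix a regular $P$. Let $f_0(x_2)=f(-x_2^\top\theta_0|x_2)$ and
$$\nu(du,dx_2)=f_0(x_2)\,du\,P(dx_2).$$
For $\delta\in L^2(\nu)$, let $\mathbf E_\delta$ refer to a Gaussian process $W$ on $L^2(\nu)$ with mean $\langle\delta,g\rangle$ and covariance $\langle g,g'\rangle$. The true law corresponds to $\delta=0$. The laws compatible with $\theta_0+n^{-1/3}h$ correspond to
$$\mathcal K_h=\{\delta\in L^2(\nu):(\kappa u+\delta)(u+x_2^\top h)\ge0\ \ \nu\text{-a.e.}\}.$$
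For $A\subset\mathbf R^d$, define
$$\Pi_P(A)=\sup\Big\{\mathbf E_0\phi(W):0\le\phi\le1,\ \ \mathbf E_\delta\phi(W)\le\alpha\text{ for all }\delta\in\bigcup_{h\in A}\mathcal K_h\Big\}.$$
Define also the norm
$$\|h\|_P=\Big(\tfrac13\mathbf E\big[f_0(X_2)\kappa(X_2)^2|X_2^\top h|^3\big]\Big)^{1/3}.$$
Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 3.2. Tests about the index

Let $n\ge50$, and set
$$\lambda=e^{(\log n)^{1/2}},\qquad w=e^{-(\log n)^{2/3}},\qquad m=\lfloor n/\lambda\rfloor,\qquad r=\lambda^{1/2}n^{-1/3},\qquad\eta=n^{-1/3}/w.$$
Take three disjoint pilot samples of size $m$. Undefined ratios and inverses are set to zero, and $\operatorname{sgn}0=1$.

*Pilot 1.* Let $\bar\theta$ maximize the score $M(\theta)=\sum_iS_i\operatorname{sgn}V_{\theta i}$ over $\Theta$. Let $\Delta(\theta,\vartheta)$ count the observations with $\operatorname{sgn}V_{\theta i}\ne\operatorname{sgn}V_{\vartheta i}$. Put
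$$\hat\Theta=\{\theta\in\Theta:M(\vartheta)-M(\theta)\le2\Delta(\theta,\vartheta)^{1/2}\log n\text{ for all }\vartheta\in\Theta\}.$$
Let $\mathcal N$ be the closed ball of radius $r$ around $\bar\theta$. The sample is *localized* if $\hat\Theta\subset\mathcal N$.

*Pilot 2.* Partition $\mathbf R^d$ into cubes of side $w$. On each cube, let $\hat\kappa$ be $\sum_iS_iV_{\bar\theta i}/\sum_iV_{\bar\theta i}^2$, clipped to $[0,\log n]$. The sums run over observations with $X_{2i}$ in the cube and $|V_{\bar\theta i}|\le w$.

*Pilot 3.* Summing over observations with $|V_{\bar\theta i}|\le\eta$, put
$$\hat\theta=\bar\theta+\Big(\sum_i\hat\kappa(X_{2i})X_{2i}X_{2i}^\top\Big)^{-1}\sum_iS_iX_{2i},\qquad\hat q(X)=\hat\kappa(X_2)V_{\hat\theta}.$$
This is a Newton step for a smoothed score in the sense of Horowitz (1992).

**The sign test.** To test a single value $\theta$, use the remaining observations and the weights
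$$a_i=\hat q(X_i)\,1\{\hat q(X_i)V_{\theta i}<0\}.$$
Reject if $\sum_ia_iS_i$ exceeds the conditional $1-\alpha$ quantile of $\sum_ia_iS_i^*$, where the $S_i^*$ are independent random signs.

**The general test.** Let $J$ be a subsample disjoint from the pilots, let $H\subset\mathcal N$ be compact, and let $\alpha_1$ be a level. Hold the covariates fixed, and consider $[0,1]$-valued functions of
$$(S_i:i\in J,\ |V_{\bar\theta i}|\le4r).$$
Call such a function *feasible* if its mean is at most $\alpha_1$ whenever the signs are independent with means
$$q_i=t_iV_{\theta i}\in[-1,1],\qquad0\le t_i\le\log n,\qquad\theta\in H.\tag{3.1}$$
Let $\varphi(H,J,\alpha_1)$ be the feasible function with the largest mean when the signs are independent with means $\hat q(X_i)$, clipped to $[-1/2,1/2]$. This maximizes a linear function over a compact convex subset of a Euclidean space. Choosing the maximizer of least norm gives a measurable rule. If $H$ is empty, then $\varphi=1$.

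For compact $H\subset\Theta$, let $\hat\phi_H=\varphi(H\cap\mathcal N,J,\alpha)$ if the sample is localized, where $J$ contains all observations outside the pilots. Otherwise let $\hat\phi_H=0$.

**Theorem 1.** *Fix $L$ and $\gamma$.*

*(i) Let $P\in\mathcal R_{L,\gamma}$ and $A\subset\mathbf R^d$. Every honest sequence of tests $\phi_n$ of $\theta\in\Theta\cap(\theta_0+n^{-1/3}A)$ satisfies*
$$\limsup_n\mathbf E_P\phi_n\le\Pi_P(A).$$

*(ii) The tests $\hat\phi_H$ are honest, uniformly over compact $H\subset\Theta$, and*
$$\liminf_n\ \inf_{P\in\mathcal R_{L,\gamma}}\ \inf_H\ \big\{\mathbf E_P\hat\phi_H-\Pi_P\big(n^{1/3}(H-\theta_0)\big)\big\}\ge0.$$

*(iii) The sign test has level at most $\alpha$ for every $n\ge50$ and every law satisfying (2.1). For $P\in\mathcal R_{L,\gamma}$ and $h\ne0$, its probability of rejecting $\theta_0+n^{-1/3}h$ converges to*
$$\Pi_P(\{h\})=\Phi\big(\|h\|_P^{3/2}-z_\alpha\big).$$

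**Remark 1.** The tests in (i) may be designed with knowledge of $P$. Parts (ii) and (iii) show that this knowledge has no asymptotic value. The critical value in (iii) is the one-sided $z_\alpha$ in every dimension. Inverting the sign test gives a confidence region for $\theta$ that is valid in finite samples and asymptotically most accurate at every regular law.

**Remark 2.** At regular laws, $\hat\theta-\theta_0=o_P(n^{-1/3})$, but honest tests cannot detect deviations that small. The envelope refers to honesty over Lipschitz laws. Requiring validity only under bounds on higher derivatives is a different problem, in which smoothing gives faster rates (Horowitz (1992)).

### 3.3. Single-index matching revisited

Take two more pilot samples of size $m$.

*Pilot 4.* For a given $\theta$, cover $[-\log^2n,\log^2n]$ with bins of width $n^{-1/3}$. In each bin of $V_\theta$, let $\hat\mu_\theta$ be the mean outcome of the controls. Let $\hat p_\theta$ be the treated share, capped at $1-1/\log n$. Both are zero outside the bins. Put $\hat\omega_\theta=\hat p_\theta/(1-\hat p_\theta)$.

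On any further sample of size $k$, define the doubly robust estimator (see Chernozhukov et al. (2018)) by
$$\xi_i=\{Z_i-(1-Z_i)\hat\omega_\theta(V_{\theta i})\}\{Y_i-\hat\mu_\theta(V_{\theta i})\},$$
$$\hat B(\theta)=\frac{\sum_i\xi_i}{\sum_iZ_i},\qquad\hat\sigma^2(\theta)=\frac{k\sum_i\{\xi_i-Z_i\hat B(\theta)\}^2}{(\sum_iZ_i)^2}.$$

*Pilot 5.* With $e_j$ the coordinate vectors, put $\hat G_j=n^{1/4}\{\hat B(\bar\theta+n^{-1/4}e_j)-\hat B(\bar\theta)\}$.

Divide the remaining $n'=n-5m$ observations into $J_1$ and $J_2$ as follows.

| Case | Condition | Size $k_2$ of $J_2$ | $\zeta$ | $\alpha_1$ |
|---|---|---|---|---|
| Flat | $\lVert\hat G\rVert\le n^{-1/5}$ | $n'$ | $z_{\alpha/2}$ | $0$ |
| Intermediate | $n^{-1/5}<\lVert\hat G\rVert<n^{-1/7}$ | $\lceil n'/2\rceil$ | $z_{\alpha/4}$ | $\alpha/2$ |
| Steep | $\lVert\hat G\rVert\ge n^{-1/7}$ | $m$ | $\log n$ | $\alpha$ |

Compute $\hat B=\hat B(\bar\theta)$ and $\hat\sigma=\hat\sigma(\bar\theta)$ on $J_2$. The coefficients compatible with $\beta=b$ form the set
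$$\hat H_b=\{\theta\in\mathcal N:|\hat B+\hat G^\top(\theta-\bar\theta)-b|\le\zeta\hat\sigma/\sqrt{k_2}\}.$$
With $U$ an independent uniform variable on $(0,1)$, define
$$\widehat{CS}=\{b\in[-1,1]:\varphi(\hat H_b,J_1,\alpha_1)<U\}.$$
If the sample is not localized, put $\widehat{CS}=[-1,1]$. Below, $|\cdot|$ denotes Lebesgue measure, and $CS_n$ is an arbitrary honest confidence set for $\beta$.

**Theorem 2.** *The set $\widehat{CS}$ is honest. Fix $L$ and $\gamma$, and let $P\in\mathcal R_{L,\gamma}$.*

*(i) There are constants $c,C>0$, depending only on $(L,\gamma,d,\Theta,\alpha)$, such that for all large $n$ and simultaneously for all $P\in\mathcal R_{L,\gamma}$,*
$$\mathbf E_P|\widehat{CS}|\le C\big(n^{-1/2}+\|G\|n^{-1/3}\big),\qquad\mathbf E_P|CS_n|\ge c\big(n^{-1/2}+\|G\|n^{-1/3}\big).$$

*(ii) Suppose that $G\ne0$, and let $A_t=\{h:G^\top h=t\}$. For every $t\in\mathbf R$,*
$$\lim_nP\{\beta+tn^{-1/3}\in\widehat{CS}\}=1-\Pi_P(A_t)\le\liminf_nP\{\beta+tn^{-1/3}\in CS_n\}.$$
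*Moreover,*
$$\lim_nn^{1/3}\mathbf E_P|\widehat{CS}|=\Lambda_P:=\int\{1-\Pi_P(A_t)\}\,dt\le\liminf_nn^{1/3}\mathbf E_P|CS_n|.$$

*(iii) Suppose that $G=0$, and let $\sigma^2=\mathbf E\psi_{\theta_0}^2$. With probability approaching one, $\widehat{CS}$ is an interval with endpoints*
$$\beta+\frac1n\sum_{i=1}^n\psi_{\theta_0,i}\pm\frac{z_{\alpha/2}\,\sigma}{\sqrt n}+o_P(n^{-1/2}).$$

**Remark 3.** Let $\|G\|_P^*=\max\{G^\top h:\|h\|_P\le1\}$, and let $\xi$ be standard normal. Since $\Pi_P(A_t)\le\Pi_P(\{h\})$ for every $h\in A_t$, Theorem 1(iii) gives
$$\Lambda_P\ge2\|G\|_P^*\ \mathbf E\big[(z_\alpha+\xi)_+^{2/3}\big].$$
Equality holds when $d=1$, because $A_t$ is then a single point.

**Remark 4.** The variance $\sigma^2$ is Song's $V_{SM}$. At regular laws, his root-$n$ conclusion can therefore be achieved honestly if and only if $G=0$. The researcher need not know which case holds. Along sequences of laws, the transition occurs at $\|G\|\asymp n^{-1/6}$.

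## 4. Conclusion

Under a median restriction, the power envelope for honest tests about the index is attained over all regular laws at once. The same construction gives a confidence set for a matched treatment effect whose size adapts optimally to the influence of the first step.

The results have some limits. Along sequences with $G\to0$, only the order of the expected size is shown to be optimal. Outside the flat case, $\widehat{CS}$ need not be an interval. The problem defining $\varphi$ has exponentially many variables, although the sign test is easy to compute. Song's sample selection model imposes further restrictions on the data and is not treated here.

## 5. The Appendix

Constants $c,C>0$ depend only on the class under consideration and on $\alpha$, and $n$ is taken large. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-j})$ for every $j$, uniformly over the class.

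The symbol $\epsilon_n$ denotes any deterministic sequence with $\lambda^j\epsilon_n\to0$ for every $j$. Examples are $n^{-c}$ and $w^c$. Note that $\log n=\lambda^{o(1)}$, and that $\lambda$ and $1/w$ are $n^{o(1)}$. By Assumption C(ii), $f$ is bounded, Lipschitz in $x_1$, and bounded away from zero for $x_1$ in any bounded set.

### 5.1. Proof of Theorem 1

**Lemma A1.** *(i) For $(P,\theta)\in\mathcal P_L$, we have $\theta\in\hat\Theta$ w.o.p.*

*(ii) For $P\in\mathcal R_{L,\gamma}$, w.o.p. we have $\theta_0\in\hat\Theta\subset\mathcal N$ and*
$$\int(\hat\kappa-\kappa)^2dP\le\epsilon_n,\qquad\|\hat\theta-\theta_0\|\le\epsilon_nn^{-1/3},\qquad n\int_{|V_0|\le5r}(\hat q-q)^2dP\le\epsilon_n.$$

**Proof.** (i) Given the covariates, $\{M(\vartheta)-M(\theta)\}/2$ is a sum of $\Delta(\theta,\vartheta)$ independent signs. Their means are nonpositive by (2.1). By Sauer's lemma, at most $(m+1)^d$ sign patterns occur as $\vartheta$ varies. Hoeffding's inequality bounds the failure probability by $(m+1)^de^{-(\log n)^2/2}$.

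(ii) *Localization.* Let $s=\|\theta-\theta_0\|$, and let $E_\theta$ be the event that $V_\theta$ and $V_0$ have different signs. Then $P(E_\theta)\le Cs$. By Assumption R,
$$\mathbf E[|q(X)|1_{E_\theta}]\ge c\,\mathbf E\min\{|X_2^\top(\theta-\theta_0)|,1\}^2\ge cs^2.$$
Over a fixed Vapnik–Chervonenkis class, w.o.p. every empirical count differs from $mP(E)$ by at most $C\{\sqrt{mP(E)}\log n+\log^2n\}$ (Boucheron, Bousquet and Lugosi (2005), Theorem 5.1). Apply this to the sets $E_\theta\cap\{S\operatorname{sgn}V_0=\pm1\}$, and take $\vartheta=\theta_0$ in the definition of $\hat\Theta$. Every $\theta\in\hat\Theta$ then satisfies
$$ms^2\le C\{\sqrt{ms}\log n+\log^2n\}.$$
Hence $s\le C(\log^2n/m)^{1/3}=o(r)$. Since $\bar\theta\in\hat\Theta$, we get $\hat\Theta\subset\mathcal N$.

*The slope.* Condition on Pilot 1. Call a cube *heavy* if its probability $P_*$ is at least $w^{d+1}$. The other cubes have total probability at most $Cw$.

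On a heavy cube and for $|V_{\bar\theta}|\le w$, we have $q=\kappa_*V_{\bar\theta}+O(w^{1+\gamma}+r)$, where $\kappa_*$ is any value of $\kappa$ on the cube. The denominator of $\hat\kappa$, divided by $m$, has mean at least $cw^3P_*$. The ratio of the two means is therefore $\kappa_*+O(w^\gamma+r/w)$. Sampling errors are at most $n^{-1/2+o(1)}$ w.o.p., by Hoeffding's inequality. Since $\hat\kappa\le\log n$, the first bound follows.

*The Newton step.* Condition on Pilots 1 and 2. Put $I=1\{|V_{\bar\theta}|\le\eta\}/(2\eta)$ and $\Gamma=\mathbf E[\kappa X_2X_2^\top I]$. The eigenvalues of $\Gamma$ are at least $c$. Because $f$ is Lipschitz and the window is symmetric, $\mathbf E[\kappa X_2V_{\bar\theta}I]=O(\eta^2)$. Therefore
$$\mathbf E[SX_2I]=\Gamma(\theta_0-\bar\theta)+O(\eta^{1+\gamma}).$$
By Bernstein's inequality, the sample mean of $SX_2I$ has error at most $C(m\eta)^{-1/2}\log n=\epsilon_nn^{-1/3}$ w.o.p. Likewise, the sample mean of $\hat\kappa X_2X_2^\top I$ is within $\epsilon_n$ of $\Gamma$. Hence
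$$\|\hat\theta-\theta_0\|\le\epsilon_nr+C\eta^{1+\gamma}+\epsilon_nn^{-1/3},$$
which is the second bound.

Finally, the third expression in the lemma is at most
$$Cnr\Big\{r^2\int(\hat\kappa-\kappa)^2dP+\|\hat\theta-\theta_0\|^2\log^2n+r^{2+2\gamma}\Big\}\le\epsilon_n.\qquad\blacksquare$$

**Lemma A2.** *For $P\in\mathcal R_{L,\gamma}$ and $h\neq0$, we have $\Pi_P(\{h\})=\Phi(\|h\|_P^{3/2}-z_\alpha)$. For $s>0$, we have $\Pi_P(\{h:\|h\|\ge s\})\ge1-Ce^{-cs^3}$.*

**Proof.** The point of the closed convex set $\mathcal K_h$ nearest to zero is
$$\delta_h=-\kappa u\,1\{u(u+x_2^\top h)<0\},\qquad\|\delta_h\|^2=\|h\|_P^3.$$
The Neyman–Pearson test of $\delta_h$ against $0$ has the stated power. It has level $\alpha$ on all of $\mathcal K_h$, because $\langle\delta-\delta_h,\delta_h\rangle\ge0$ there.

For the second claim, choose $c_0>0$ with $P\{|X_2^\top v|\ge2c_0\}\ge c_0$ for all unit vectors $v$. Let $\{v_j\}$ be a finite $c_0$-net of the unit sphere, and put
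$$g_j=\operatorname{sgn}(u)\,1\{|x_2^\top v_j|\ge2c_0,\ \ 0<-u\operatorname{sgn}(x_2^\top v_j)<c_0s\},$$
$$T_j=\{W(g_j)+\langle\kappa u,g_j\rangle\}/\|g_j\|.$$
Suppose that $\|h\|\ge s$ and that $v_j$ is within $c_0$ of $h/\|h\|$. Then $u$ and $u+x_2^\top h$ have opposite signs wherever $g_j\neq0$. So $T_j$ has nonpositive mean under every $\delta\in\mathcal K_h$, and rejecting when $\min_jT_j>z_\alpha$ has level $\alpha$. Under $\delta=0$, each $T_j$ has unit variance and mean at least $cs^{3/2}$. $\blacksquare$

Call a measurable function $g(u,x_2)$ *admissible for $h$* if it satisfies three conditions:

- it is Lipschitz in $u$, uniformly in $x_2$;
- it equals $u$ for $u$ outside a bounded interval;
- $g(u,x_2)(u+x_2^\top h)\ge0$.

Write $\bar q(v,x_2)=q(v-x_2^\top\theta_0,x_2)$. Let $P_{n,g}$ keep the law of $X$ and the law of $Y$ given $(X,Z)$, but replace $q$ with
$$q_n(X)=\bar q\big(n^{-1/3}g(n^{1/3}V_0,X_2),X_2\big).$$
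The sign restriction, overlap and Lipschitz continuity are preserved. Hence
$$(P_{n,g},\theta_0+n^{-1/3}h)\in\mathcal P_{L'},\qquad d_{TV}(P_{n,g},P)=O(n^{-2/3}),\tag{5.1}$$
where $L'$ depends only on $L$ and the Lipschitz constant of $g$.

**Lemma A3.** *Let $P$ be regular. Suppose that $\limsup_n\mathbf E_{P_{n,g}}\phi_n\le\alpha$ for every $g$ that is admissible for some $h\in A$. Then $\limsup_n\mathbf E_P\phi_n\le\Pi_P(A)$.*

**Proof.** The functions $\delta_g=\kappa(g-u)$, with $g$ admissible for $h$, are dense in $\mathcal K_h$. To see this, take $\delta\in\mathcal K_h$ and start from $u+\delta/\kappa$. Replace it with $u$ outside a large interval, and truncate it inside. Set it to zero on a thin strip around $u=-x_2^\top h$. Then convolve in $u$ with a smooth symmetric kernel of still smaller width. Each step preserves the sign restriction and can be made arbitrarily small in $L^2(\nu)$.

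By separability, choose countably many admissible functions $g_j$ such that the $\delta_j=\delta_{g_j}$ are dense in $\bigcup_{h\in A}\mathcal K_h$.

The likelihood ratio of one observation under $P_{n,g}$ is $1+S(q_n-q)/(1+Sq)$. The second term has mean zero and is uniformly $O(n^{-1/3})$. Moreover,
$$q_n-q=n^{-1/3}\{\delta_g(n^{1/3}V_0,X_2)+o(1)\}$$
uniformly, and $q_n-q$ vanishes unless $|V_0|=O(n^{-1/3})$. By the Lindeberg theorem and a second-order expansion, the sample log likelihood ratios converge jointly under $P$ to $W(\delta_j)-\|\delta_j\|^2/2$.

Take a subsequence along which the power tends to its limit superior. Pass to a further subsequence along which $\phi_n$ converges jointly with these ratios, to a limit $\phi_\infty$. Let $\phi$ be the conditional mean of $\phi_\infty$ given all the $W(\delta_j)$.

Le Cam's third lemma gives $\mathbf E_{\delta_j}\phi\le\alpha$. This extends to the whole null by density, since
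$$|\mathbf E_\delta\phi-\mathbf E_{\delta'}\phi|\le\|\delta-\delta'\|.\tag{5.2}$$
The limiting power is therefore $\mathbf E_0\phi\le\Pi_P(A)$. $\blacksquare$

**Lemma A4.** *Let $P\in\mathcal R_{L,\gamma}$, and fix pilots satisfying Lemma A1(ii). Let $\alpha_1\in\{\alpha,\alpha/2\}$, and let $\Pi_P^{\alpha_1}$ be the envelope at level $\alpha_1$. Let $J$ have size $k$, where $n/3\le k\le N\le n$. Let $H\subset\mathcal N$ be compact, $A\subset\mathbf R^d$ and $\tau\in[0,1]$. Suppose that for each $\theta\in H$ some $h\in A$ satisfies*
$$\|N^{1/3}(\theta-\theta_0)-h\|\le\tau.$$
*Then, uniformly in all these choices,*
$$\mathbf E_P\varphi(H,J,\alpha_1)\ge\Pi_P^{\alpha_1}(A)-C\chi,\qquad\chi=\epsilon_n+\lambda^{3/4}(\log n)\big(\tau+1-k/N\big).$$

**Proof.** We construct a feasible test with nearly the stated power. This test may depend on $P$, since it serves only as a comparison for $\varphi$.

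*Step 1: Cells.* Put $\rho=N^{-1/3}$ and $R=3r/\rho$, so that $3\le R\le3\lambda^{1/2}$. Give observation $i$ the coordinates $(u_i,X_{2i})$, where $u_i=V_{0i}/\rho$. All observations in the strip $\mathcal U=\{|u|\le R\}$ are available to $\varphi$.

Cut $[-R,R]$ into intervals with lengths between $w/2$ and $w$. A *cell* $D$ is the product of one such interval and a heavy cube. There are $n^{o(1)}$ cells. The rest of $\mathcal U$ has $\nu$-measure at most $CRw$.

On the strip, $f=f_0(1+O(r))$. By Bernstein's inequality, w.o.p. all cell counts satisfy
$$n_D=k\rho\,\nu(D)(1+O(\epsilon_n))=n^{2/3+o(1)}.$$
Fix covariates with this property. The functions $e_D=1_D/\sqrt{\nu(D)}$ are orthonormal.

*Step 2: Gaussian approximation.* Let $(q_i)$ be either the true means or any means allowed by (3.1). In both cases $|q_i|\le6r\log n$ on the strip. Let $F$ be the function that equals the average of $q_i/\rho$ on each cell and is zero elsewhere. Then $\|F\|\le C\lambda^{3/4}\log n$.

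With independent standard normal variables $\xi_D^*$, define
$$T_D=n_D^{-1/2}\sum_{i\in D}S_i+n^{-1/6}\xi_D^*-\langle\kappa u,e_D\rangle,\qquad\delta=\sum_D(\mathbf ET_D)e_D.$$
We have
$$\mathbf ET_D=\sqrt{k/N}\,(1+O(\epsilon_n))\langle F,e_D\rangle-\langle\kappa u,e_D\rangle.$$
Since $\kappa u$ oscillates by at most $CRw^\gamma$ on a cell, it follows that
$$\|\delta-(F-\kappa u)1_{\mathcal U}\|\le C\chi.\tag{5.3}$$

For a standardized sum of independent variables, the Wasserstein distance to the normal law is at most a constant times the Lyapunov ratio (Chen, Goldstein and Shao (2011), Chapter 4). Each normalized cell sum is therefore within $n^{-1/3+o(1)}$, in Wasserstein distance, of the normal law with the same mean and unit variance. Adding $n^{-1/6}\xi^*_D$ turns this into a total variation bound of $n^{-1/6+o(1)}$. The added variance costs a further $O(n^{-1/3})$. The cells are independent, so $(T_D)$ is within $\epsilon_n$ in total variation of the law of $(W(e_D))$ under $\delta$.

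*Step 3: The transferred test.* Let $\phi$ be a level-$\alpha_1$ test in the limit experiment with power at least $\Pi_P^{\alpha_1}(A)-1/n$. Define
$$\bar\phi(y)=\mathbf E_0[\phi\mid W(e_D)=y_D\text{ for all }D].$$
The likelihood ratio of $\delta$ depends only on $(W(e_D))$. Hence, by Step 2,
$$|\mathbf E\bar\phi(T)-\mathbf E_\delta\phi|\le\epsilon_n.\tag{5.4}$$

Under the true means, Assumption R(ii) gives $\|(F-\kappa u)1_{\mathcal U}\|\le\epsilon_n$. By (5.2)–(5.4),
$$\mathbf E\bar\phi(T)\ge\Pi_P^{\alpha_1}(A)-C\chi.$$

Now take means satisfying (3.1) for some $\theta\in H$. Put $h'=(\theta-\theta_0)/\rho$, and choose $h\in A$ within $\tau$ of $h'$. Then $\|h\|\le2r/\rho+1\le R$. Set
$$F^*=F\,1\{F\cdot(u+x_2^\top h)\ge0\},\qquad\delta^*=(F^*-\kappa u)1_{\mathcal U}.$$
Outside $\mathcal U$, the signs of $u$ and $u+x_2^\top h$ agree. So $\delta^*\in\mathcal K_h$.

Suppose that $F>0$ on a cell that contains a point with $u+x_2^\top h<0$. Every observation in that cell has $u_i+X_{2i}^\top h'\le\tau+CRw$. By (3.1), $F\le(\tau+CRw)\log n$ there. The opposite sign is symmetric. Hence $\|F-F^*\|\le C\chi$, and (5.3) gives $\|\delta-\delta^*\|\le C\chi$. By (5.2) and (5.4),
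$$\mathbf E\bar\phi(T)\le\alpha_1+C\chi.$$

Average $\bar\phi(T)$ over the $\xi_D^*$, and multiply it by $\alpha_1/(\alpha_1+C\chi)$. The result is feasible. Its power under the true means is at least $\Pi_P^{\alpha_1}(A)-C\chi$, with a larger $C$.

*Step 4: Comparison.* By definition, $\varphi$ is at least as powerful as this test against the estimated means. The observations used by $\varphi$ have $|V_0|\le5r$, so clipping is inactive. By Pinsker's inequality, the total variation distance between the estimated and true laws of their signs is at most
$$C\Big\{\sum_i(\hat q(X_i)-q(X_i))^2\Big\}^{1/2}.$$
Its mean over the covariates is at most $\epsilon_n$, by Lemma A1. Applying this bound to both tests proves the lemma. $\blacksquare$

**Proof of Theorem 1.** Part (i) follows from (5.1) and Lemma A3.

For (ii), let $(P,\theta)\in\mathcal P_L$ with $\theta\in H$. By Lemma A1(i), w.o.p. either the sample is not localized or $\theta\in H\cap\mathcal N$. In the first case the test does not reject. In the second, (2.2) shows that the true means satisfy (3.1) once $\log n\ge2L$. The conditional rejection probability is then at most $\alpha$. This proves honesty.

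For power, apply Lemma A4 to $H\cap\mathcal N$ with $N=n$, $\tau=0$ and $A=n^{1/3}(H-\theta_0)$. Since $1-k/n\le3/\lambda$, we have $\chi\to0$.

For (iii), condition on the pilots and the covariates. If $\theta$ satisfies (2.1), then $a_iq(X_i)\le0$. The independent variables $a_iS_i$ are thus stochastically no larger than the $a_iS_i^*$. This proves the level.

Now let $\theta=\theta_0+n^{-1/3}h$, and fix pilots satisfying Lemma A1(ii). Then $\max_i|a_i|=O(n^{-1/3}\log n)$. Integrating over the wedge between $\hat\theta$ and $\theta$ gives
$$n\mathbf E[a_i^2]\to\|h\|_P^3,\qquad n\mathbf E[a_iq(X_i)]\to\|h\|_P^3.$$
By the Lindeberg theorem, $\sum_ia_iS_i$ is asymptotically normal with mean and variance $\|h\|_P^3$. Also $\sum_ia_i^2\to_P\|h\|_P^3$, so the critical value converges in probability to $z_\alpha\|h\|_P^{3/2}$. Lemma A2 completes the proof. $\blacksquare$

### 5.2. Proof of Theorem 2

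**Lemma B1.** *The following hold uniformly over $(P,\theta)\in\mathcal P_L$.*

*(i) The vector $G$ in (2.3) is bounded, and for all $\vartheta$,*
$$|B(P,\vartheta)-B(P,\theta)-G^\top(\vartheta-\theta)|\le C\|\vartheta-\theta\|^2.$$
*The function $\psi_\vartheta$ is bounded and Lipschitz in $\vartheta$, with variance at least $c$.*

*(ii) For each $\vartheta$ in a fixed bounded set and each $m\le k\le n$, w.o.p.,*
$$\hat B(\vartheta)-B(P,\vartheta)=\frac1k\sum_i\psi_{\vartheta,i}+O(n^{-2/3+o(1)}),\qquad\hat\sigma^2(\vartheta)=\mathbf E\psi_\vartheta^2+o(1).$$

*(iii) If $P'$ also satisfies Assumption C(i)–(iv), then $|B(P',\vartheta)-B(P,\vartheta)|\le C\,d_{TV}(P',P)$.*

*(iv) For $|s|\le c$, there is a pair $(P',\theta)\in\mathcal P_{2L}$ with $B(P',\theta)=B(P,\theta)+s$ and $d_{TV}(P'^{\,n},P^n)\le C\sqrt n|s|$.*

**Proof.** (i) Let $g(x)$ be bounded and Lipschitz in $x_1$, and consider
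$$\mathbf E\big[g(v-X_2^\top\vartheta,X_2)f(v-X_2^\top\vartheta|X_2)\big].$$
Its derivatives in $v$ and $\vartheta$ are at most a constant times the density of $V_\vartheta$ at $v$. Taking ratios and using overlap shows that $p_\vartheta$, $\omega_\vartheta$ and $\mu_\vartheta$ are bounded and Lipschitz in $(v,\vartheta)$.

For bounded functions $\tilde\omega$ and $\tilde\mu$, with all functions evaluated at $V_\vartheta$, iterated expectations give
$$\mathbf E[\{Z-(1-Z)\tilde\omega\}(Y-\tilde\mu)]=P_1B(P,\vartheta)+\mathbf E[(1-Z)(\omega_\vartheta-\tilde\omega)(\mu_\vartheta-\tilde\mu)].\tag{5.5}$$
Take $\tilde\omega=\omega_\theta$ and $\tilde\mu=\mu_\theta$. The last term is $O(\|\vartheta-\theta\|^2)$.

Apart from a constant, the left side is a sum of three terms $\mathbf E[g(X)\ell(V_\vartheta)]$. In each, $\ell$ is Lipschitz and $g$ is bounded and Lipschitz in $x_1$. The gradient of such a term is
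$$\mathbf E\int\ell'(v)X_2\,(gf)(v-X_2^\top\vartheta,X_2)\,dv.$$
It is bounded. It is also Lipschitz in $\vartheta$, because $\int|\partial(gf)/\partial x_1|\,dx_1\le C$. At $\vartheta=\theta$, the three gradients add up to $P_1G$. This proves the expansion.

Finally, $\mathbf E\psi_\vartheta^2\ge\mathbf E[Z\,Var(Y|X,Z=1)]\ge L^{-2}$.

(ii) There are $n^{1/3+o(1)}$ bins, and the probability outside them is $O(n^{-j})$ for every $j$. On a bin of probability $P_*\ge\log^3n/m$, Bernstein's inequality and Lipschitz continuity bound the errors of $\hat\mu_\vartheta$ and $\hat p_\vartheta$ by
$$C\{n^{-1/3}+(mP_*)^{-1/2}\log n\}\quad\text{w.o.p.}$$
The other bins have total probability at most $n^{-2/3+o(1)}$. So $\hat\mu_\vartheta$ and $\hat\omega_\vartheta$ have $L^2(P)$ errors of at most $n^{-1/3+o(1)}$.

Condition on Pilot 4, and subtract from $\xi_i$ its version with the true functions. The difference is bounded by $C\log n$ and has $L^2$ norm at most $n^{-1/3+o(1)}$. By (5.5), its mean is $O(n^{-2/3+o(1)})$. Bernstein's inequality, together with $k^{-1}\sum_iZ_i=P_1+O(n^{-1/2+o(1)})$, gives both claims.

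(iii) Let $b_z$ be the subdensity of $V_\vartheta$ on $\{Z=z\}$, and let $b_Y=\mu_\vartheta b_0$. Then
$$P_1B=\mathbf E[ZY]-\int b_1b_Y/b_0\,dv.$$
The integrand has a bounded gradient on the convex cone $\{0\le b_Y\le b_0,\ 0\le b_1\le Lb_0\}$. Each of the three functions changes in $L^1$ by at most $2d_{TV}(P',P)$. The claim follows because $P_1\ge1/L$.

(iv) Let $dP'=\{1+aZ(Y-\mathbf E[Y|X,Z=1])\}\,dP$. This leaves the law of $(X,Z)$ and the control outcomes unchanged. It changes $B$ by exactly
$$a\,\mathbf E[Z\,Var(Y|X,Z=1)]/P_1.$$
So the required $a$ satisfies $|a|\le C|s|$. For small $a$, Assumption C(iv) holds with $2L$. The chi-square divergence of $P'$ from $P$ is at most $a^2$, and Pinsker's inequality gives the last claim. $\blacksquare$

**Proof of Theorem 2.**

*Honesty.* Let $(P,\theta)\in\mathcal P_L$. Coverage is automatic if the sample is not localized. By Lemma A1(i), we may therefore suppose that $\theta\in\mathcal N$. Lemma B1(i)–(ii) and Hoeffding's inequality give, w.o.p.,
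$$\|\hat G-G\|\le n^{-1/4+o(1)}\tag{5.6}$$
and
$$\hat B+\hat G^\top(\theta-\bar\theta)-\beta=\frac1{k_2}\sum_{i\in J_2}\psi_{\bar\theta,i}+O(n^{-7/12+o(1)}).\tag{5.7}$$

Given the pilots, the case in the table is fixed. By the Berry–Esseen theorem, $\theta\notin\hat H_\beta$ with probability at most $2\{1-\Phi(\zeta)\}+o(1)$. If $\theta\in\hat H_\beta$, then by (2.2) the independent sample $J_1$ rejects $\beta$ with probability at most $\alpha_1$. In all three cases the sum is at most $\alpha+o(1)$, uniformly over $\mathcal P_L$.

*Upper bound in (i).* Let $P\in\mathcal R_{L,\gamma}$. Since $|\widehat{CS}|\le2$, we may discard the exceptional events of Lemmas A1 and B1 and of (5.6)–(5.7).

In the flat case, $\widehat{CS}$ is the part of $[-1,1]$ covered by
$$\hat B\pm\big(z_{\alpha/2}\hat\sigma/\sqrt{n'}+r\|\hat G\|\big),\tag{5.8}$$
and $r\|\hat G\|\le n^{-8/15+o(1)}$. Its length is at most $Cn^{-1/2}$.

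In the other cases, let $k$ be the size of $J_1$, and condition on the pilots and $J_2$. Put
$$\mathcal E=|\hat B+\hat G^\top(\theta_0-\bar\theta)-\beta|+\zeta\hat\sigma/\sqrt{k_2}.$$
Every $\theta\in\hat H_b$ satisfies
$$|b-\beta-\hat G^\top(\theta-\theta_0)|\le\mathcal E.\tag{5.9}$$
Write $|b-\beta|=\mathcal E+s\|\hat G\|k^{-1/3}$, and suppose that $s>0$. Then $k^{1/3}\|\theta-\theta_0\|\ge s$ throughout $\hat H_b$, and $\hat H_b$ is empty when $s>2\lambda^{1/2}$. Apply Lemma A4 with $N=k$ and $\tau=0$, and then Lemma A2 at level $\alpha_1$. The conditional probability that $b\in\widehat{CS}$ is at most
$$\big(Ce^{-cs^3}+\epsilon_n\big)\,1\{s\le2\lambda^{1/2}\}.\tag{5.10}$$
Integrating over $b$ bounds the conditional mean of $|\widehat{CS}|$ by $2\mathcal E+C\|\hat G\|n^{-1/3}$.

In the intermediate case, (5.7) shows that $\mathcal E$ contributes at most $Cn^{-1/2}$ in expectation. In the steep case, w.o.p.,
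$$\mathcal E\le n^{-1/2+o(1)}\le\|\hat G\|n^{-1/3}.$$
Together with (5.6), these give the upper bound.

*Lower bound in (i).* Let $|b-\beta|\le c_0(n^{-1/2}+\|G\|n^{-1/3})$, where $c_0\le1/2$. Write
$$b-\beta=n^{-1/3}G^\top h+n^{-1/2}t,\qquad\|h\|\le c_0,\quad|t|\le c_0.$$
The function
$$g(u,x_2)=u+x_2^\top h\,\min\{1,(2-|u|)_+\}$$
is admissible for $h$, with Lipschitz constant at most $2$. The chi-square divergence of $P_{n,g}$ from $P$ is at most $Cc_0^2/n$. By (5.1) and Lemma B1(i) and (iii), uniformly,
$$B(P_{n,g},\theta_0+n^{-1/3}h)=b-n^{-1/2}t+O(n^{-2/3}).$$

Lemma B1(iv) now gives a pair in a fixed class $\mathcal P_{L''}$ whose parameter is exactly $b$. Its sample law is within $Cc_0+o(1)$ of $P^n$ in total variation. By honesty,
$$P\{b\in CS_n\}\ge1-\alpha-Cc_0-o(1),$$
uniformly in $P$ and $b$. Choose $c_0$ small and integrate over $b$.

*Part (ii).* Put $b_n=\beta+tn^{-1/3}$, and let $g$ be admissible for some $h\in A_t$. As above,
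$$B(P_{n,g},\theta_0+n^{-1/3}h)=b_n+O(n^{-2/3}).$$
Lemma B1(iv) removes the remainder while changing the sample law by $O(n^{-1/6})$ in total variation. By honesty, the tests $1\{b_n\notin CS_n\}$ satisfy the hypothesis of Lemma A3. Therefore
$$\liminf_nP\{b_n\in CS_n\}\ge1-\Pi_P(A_t).$$
This applies to $\widehat{CS}$ as well.

Conversely, when $G\ne0$ the steep case occurs w.o.p. By (5.6) and (5.9), each point of $n^{1/3}(\hat H_{b_n}-\theta_0)$ is then within $\tau=n^{-1/6+o(1)}$ of $A_t$. Apply Lemma A4 with $N=n$ and $1-k/n\le6/\lambda$. It gives
$$\limsup_nP\{b_n\in\widehat{CS}\}\le1-\Pi_P(A_t),$$
which proves the first display of (ii).

By Fubini's theorem,
$$n^{1/3}\mathbf E_P|CS_n|=\int P\{\beta+tn^{-1/3}\in CS_n\}\,dt.$$
Fatou's lemma gives the lower bound $\Lambda_P$. For $\widehat{CS}$, bounded convergence applies on $|t|\le t_0$. By (5.10), the remaining integral is at most
$$C\int_{t_0/(2\|G\|)}^\infty e^{-cs^3}ds+o(1).$$
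Letting $t_0\to\infty$ proves the second display.

*Part (iii).* If $G=0$, then (5.6) shows that the flat case occurs w.o.p. Assumption C(iv) implies $|\beta|<1$, so with probability approaching one $\widehat{CS}$ is the whole interval (5.8). Lemma B1 gives
$$B(P,\bar\theta)=\beta+O(r^2),\qquad\|\psi_{\bar\theta}-\psi_{\theta_0}\|_\infty\le Cr,\qquad\hat\sigma\to_P\sigma.$$
Since $n'/n\to1$ and $r^2=o(n^{-1/2})$, the stated expansion follows from Lemma B1(ii). $\blacksquare$

## References

Berger, R. L. and D. D. Boos (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association* 89, 1012–1016.

Bickel, P. J. (1982). On adaptive estimation. *Annals of Statistics* 10, 647–671.

Boucheron, S., O. Bousquet and G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9, 323–375.

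Cattaneo, M. D., M. Jansson and K. Nagasawa (2020). Bootstrap-based inference for cube root asymptotics. *Econometrica* 88, 2203–2219.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics* 32, 189–218.

Chen, L. H. Y., L. Goldstein and Q.-M. Shao (2011). *Normal Approximation by Stein's Method*. Springer.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

Elliott, G., U. K. Müller and M. W. Watson (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. *Econometrica* 83, 771–811.

Escanciano, J. C. and T. Pérez-Izquierdo (2023). Automatic locally robust GMM with machine-learning-generated regressors. arXiv:2301.10643.

Hahn, J. and G. Ridder (2013). Asymptotic variance of semiparametric estimators with generated regressors. *Econometrica* 81, 315–340.

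Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica* 60, 505–531.

Kim, J. and D. Pollard (1990). Cube root asymptotics. *Annals of Statistics* 18, 191–219.

Liu, N., Y. Liu, Y. Sasaki and Y. Wan (2026). Root-$n$ asymptotically normal maximum score estimation. arXiv:2604.13399.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25, 2547–2554.

Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. *Journal of Econometrics* 3, 205–228.

Manski, C. F. (1985). Semiparametric analysis of discrete response: asymptotic properties of the maximum score estimator. *Journal of Econometrics* 27, 313–333.

Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association* 56, 549–567.

Rosen, A. M. and T. Ura (2025). Finite sample inference for the maximum score estimand. *Review of Economic Studies*.

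Song, K. (2014). Semiparametric models with single-index nuisance parameters. *Journal of Econometrics* 178, 471–483. Assumption labels refer to arXiv:1307.5806.

Takatsu, K. and A. K. Kuchibhotla (2025). Honest inference for stochastic optimization. arXiv:2501.07772.
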